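# Critical windows and sharp recovery thresholds for the planted $k$-densest sub-hypergraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $k$ planted nodes in a $d$-uniform hypergraph on $p$ nodes with Gaussian weights. Our main result gives the probability of exact recovery up to a vanishing additive error, uniformly over all $2\le d\le k\le p/2$ and all signal strengths. It is the product of a Gaussian factor and an extreme-value factor. The formula also holds when up to $\sqrt k\,p^{-\epsilon}$ errors are allowed, both for maximum likelihood and for the best estimator, and it can fail at $\sqrt k\,p^{\epsilon}$ errors. It yields a necessary and sufficient condition for exact recovery, which settles the boundary case left open for Gaussian weights by Hajek, Wu and Xu when $d=2$. We also find the sharp threshold for recovering any $k'=\Omega(k)$ planted nodes, closing the gap in the bounds of Corinzia, Penna, Szpankowski and Buhmann. Finally, we show that the all-or-nothing transition has a Gaussian profile for every $k=o(p)$.

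## I. Introduction

Many sparse estimation problems pass abruptly from impossible to possible as the signal-to-noise ratio (snr) grows. Most results locate this transition up to a factor $1+o(1)$. They do not say how wide it is, or how often the best estimator succeeds inside it.

We answer these questions for the planted $k$-densest sub-hypergraph problem. Every $d$-subset of $p$ nodes carries a standard Gaussian weight, and a bias $\beta$ is added to the hyperedges inside a hidden set of $k$ nodes. The task is to find all of the hidden nodes, or at least $k'$ of them.

Corinzia, Penna, Szpankowski and Buhmann [1] introduced a normalized snr $\gamma$ for this problem. For $k=p^{\alpha_k+o(1)}$, they showed that the maximum-likelihood estimator (MLE) recovers exactly when $\gamma>\sqrt{1+2\alpha_k}+\sqrt{2\alpha_k}$, with a similar bound for each $k'$. Their lower bounds are at most $\sqrt{1-\alpha_k}$.

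### A. Contribution

The paper has three results.

(i) The main one, Theorem 3, is an explicit asymptotic formula for the probability of making at most $s\le\sqrt k\,p^{-\epsilon}$ errors. It puts no condition on $\beta$ or on the growth of $d$, and it shows that the MLE is asymptotically optimal inside the critical window. For exact recovery and constant $d$, the window is Gaussian when $\alpha_k<(\frac{d-1}{d+1})^2$. Above this value it follows a weighted sum of two Gumbel variables (Corollary 1). The range of $s$ is optimal on the polynomial scale (Proposition 1).

(ii) Theorem 4 shows that the all-or-nothing transition has a standard Gaussian profile for all $k=o(p)$ and all $d$. This holds for the MLE, for the best estimator and for the minimum mean-square error (MMSE).

(iii) Theorems 1 and 2 give the sharp threshold for $k'$-partial recovery for every $k'=\Omega(k)$. Below it, every estimator succeeds with vanishing probability.

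### B. Related Work

For $d=2$, Hajek, Wu and Xu [2] found the thresholds for exact and almost exact recovery with sharp constants. They left open what happens at the boundary. Butucea, Ingster and Suslina [3] treated rectangular submatrices, and Yuan and Shang [4] carried the approach of [2] over to hypergraphs. For constant $d$, we therefore do not claim the first-order location of these two thresholds as new. Our contribution concerns the limit laws at the thresholds, the intermediate values of $k'$, and the uniformity in $d$.

Niles-Weed and Zadik [5] proved the all-or-nothing transition of the MMSE in sparse tensor PCA for all $k=o(p)$. Barbier, Macris and Rush [6] had treated the matrix case in a smaller range. A weak version for the MLE with very small $k$ appears in [7]. Recently, Yu and Zadik [8] bounded the size of the critical window for certain sparse tensor PCA models. To our knowledge, the limiting profile across the whole sparse regime was not known. Computational thresholds, which we do not address, are studied in [1], [9].

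Several ideas in the proofs come from earlier work. We partition solutions by overlap and cancel their common hyperedges as in [1], [2]. Node degrees govern exact recovery already in [2], [3]. Variable selection in the Gaussian sequence model, to which we reduce, is studied in [10], [11], and the optimality of choosing the largest coordinates is classical [12]. The change-of-measure converse is standard in channel coding [13]. Our variance bound uses Chatterjee's method of deriving superconcentration from chaos [14].

## II. Setting

Throughout, $2\le d\le k\le p/2$ and $\kappa=k/p$. All parameters may depend on $p$, and $p\to\infty$. We write w.h.p. for "with probability $1-o(1)$". The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

A *solution* is a $k$-subset of $[p]$. The planted solution $A$ is uniform among the $N=\binom pk$ solutions. For every $d$-subset $e$ we observe
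$$Y_e=\beta\,\mathbb 1\{e\subseteq A\}+Z_e,$$
where $\beta\ge0$ and the $Z_e$ are independent standard Gaussians.

Let $v_T$ be the indicator vector of the hyperedges inside $T$, scaled to unit length. Then $\langle v_T,v_{T'}\rangle=\rho(|T\cap T'|)$, where $\rho(m)=\binom md/\binom kd$. The normalized weight of $T$ is
$$X_T=\langle Y,v_T\rangle=\mu\rho_T+Z_T,\qquad \rho_T=\rho(|T\cap A|),\quad Z_T=\langle Z,v_T\rangle,$$
with $\mu$ as in (1) below. We write $\ell(T)=|T\setminus A|$ and $\mathcal B_s(T)=\{T':|T'\setminus T|\le s\}$.

**Definition 1 (Estimators and recovery).** An estimator $\hat A$ is a possibly randomized map from $Y$ to a solution. The MLE $A_{\rm MLE}$ maximizes $X_T$. We set
$$P_r^{(k')}=\mathbb P(|A_{\rm MLE}\cap A|\ge k'),\qquad P_{\rm opt}^{(k')}=\sup_{\hat A}\mathbb P(|\hat A\cap A|\ge k'),$$
and $P_r=P_r^{(k)}$.

**Definition 2 (Posterior).** The law of $A$ given $Y$ is $\pi(T)\propto e^{\mu X_T}$. We denote by $A'$ a fresh sample from $\pi$, and set
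$$\mathrm{MMSE}=\mathbb E\|v_A-\mathbb E[v_A\mid Y]\|^2=1-\mathbb E\rho_{A'}.$$

The results use three scales:
$$\mu=\beta\sqrt{\tbinom kd},\qquad \nu=\beta\sqrt{\tbinom{k-1}{d-1}}=\mu\sqrt{d/k},\qquad u=\sqrt{2\log N}.\tag{1}$$
The snr of [1] is $\gamma=\mu/\sqrt{2k\log p}=\nu/\sqrt{2d\log p}$. As in [1], the rate of a sequence $q$ is $\alpha_q=\lim\log q/\log p$. In statements that mention rates, we assume that they exist and that $d$ is constant or tends to infinity. In the second case, functions of $d$ are replaced by their limits. Finally, for $1\le\ell\le k$ let
$$\psi(\ell)=\sqrt{2\log(k/\ell)}+\sqrt{2\log(p/\ell)}.$$

**Remark 1.** The quantity $\mu$ is the snr of the whole planted solution, which competes with unrelated solutions of weight about $u$. The quantity $\nu$ is the snr of one node's degree. It must exceed roughly $\psi(\ell)$ to prevent an exchange of the $\ell$ weakest planted nodes for the $\ell$ strongest others.

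## III. Information-Theoretic Bounds

The first lemma restricts the solutions that can compete with $A$. All proofs are in Appendix A.

**Lemma 1 (Localization).** Suppose that $\mu\ge(1-o(1))u$, and that $\nu\ge\psi(n)+c\sqrt{\log p}$ for a constant $c>0$ and an integer $1\le n\le k$.

(a) If $\liminf\mu/u>1$, then w.h.p. $X_T<X_A$ for all $T$ with $\ell(T)\ge n$.

(b) If $\nu^2\ge3\log k$ and $\eta>0$ is constant, then w.h.p. $X_T<\max\{X_A,u+\eta\}$ for all $T$ with $\ell(T)\ge n$.

### A. Upper bound (partial or exact recovery)

For $1\le k'\le k$, let $a=\alpha_{k-k'+1}$ and define
$$\gamma_*^{(k')}=\max\left\{\sqrt{1-\alpha_k},\ \frac{\sqrt{1-a}+\sqrt{\alpha_k-a}}{\sqrt d}\right\}.$$

**Theorem 1.** For every constant $\gamma>\gamma_*^{(k')}$, we have $P_r^{(k')}\to1$.

### B. Lower bound (impossibility of recovery)

**Theorem 2.** If $k'=\Omega(k)$, then $P_{\rm opt}^{(k')}\to0$ for every constant $\gamma<\gamma_*^{(k')}$.

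The proof compares the solutions near $A$ with those of a simpler model. The same comparison drives Section IV.

**Definition 3 (Sequence model).** Each node has a score $w_i=\nu\mathbb 1\{i\in A\}+z_i$, where the $z_i$ are independent standard Gaussians. Put $\Lambda(T)=\sum_{i\in T}w_i-\sum_{i\in A}w_i$. The law of $A$ given $w$ is $\tilde\pi(T)\propto e^{\nu\Lambda(T)}$. Let $T_0$ be the set of the $k$ nodes with the largest scores, and put
$$L=\ell(T_0),\qquad \Psi_s(\nu)=\mathbb P(L\le s).$$

Let $\xi_{(j)}$ and $\xi'_{(j)}$ be the $j$-th largest values in independent standard Gaussian samples of sizes $k$ and $p-k$. We have $L\le s$ exactly when the $(s+1)$-th smallest score in $A$ exceeds the $(s+1)$-th largest score outside $A$. Hence
$$\Psi_s(\nu)=\mathbb P\big(\xi_{(s+1)}+\xi'_{(s+1)}<\nu\big).\tag{2}$$

**Lemma 2 (Coupling).** Let $n\ge1$ be an integer with $\vartheta=dn/k\to0$, and let $\nu=O(\sqrt{\log p})$. The two models can be coupled with the same $A$ so that $A$, $X_A$ and $z$ are independent, and
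$$\Delta(T)=\sqrt{k/d}\,(X_T-X_A)-\Lambda(T)$$
has the following properties.

(a) Let $T_1\in\mathcal B_n(A)$ be a function of $(A,w)$. For a constant $C$, w.h.p.
$$|\Delta(T)-\Delta(T_1)|\le C\sqrt{\vartheta\log p}\,|T\setminus T_1|\quad\text{for all }T\in\mathcal B_n(A).$$

(b) If $n\vartheta\log^2p\to0$, then $\sum_{T\in\mathcal B_n(A)}\tilde\pi(T)\,|e^{\nu\Delta(T)}-1|\to0$ in probability.

## IV. Recovery Probability in the Critical Window

### A. Exact recovery and few errors

**Theorem 3 (Main theorem).** Fix $\epsilon>0$. Uniformly over $2\le d\le k\le p/2$, $\beta\ge0$ and integers $0\le s\le\sqrt k\,p^{-\epsilon}$, both $P_r^{(k-s)}$ and $P_{\rm opt}^{(k-s)}$ equal
$$\Phi(\mu-u)\,\Psi_s(\nu)+o(1).\tag{3}$$
In particular,
$$P_r=\Phi(\mu-u)\int_{\mathbb R}\Phi(\nu-x)^{p-k}\,\mathrm d\big(\Phi(x)^k\big)+o(1).$$

The first factor is the probability that $X_A>u$. The second is the probability that ranking the nodes by their scores makes at most $s$ errors. The coupling makes these two events independent.

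**Corollary 1.** Let $g_n=\bar\Phi^{-1}(1/n)$.

(a) Some estimator recovers $A$ exactly w.h.p. if and only if
$$\mu-u\to+\infty\quad\text{and}\quad\sqrt{\log k}\,(\nu-g_k-g_{p-k})\to+\infty.$$

(b) If $\alpha_k<(\frac{d-1}{d+1})^2$ and $\mu-u\to t$, then $P_r\to\Phi(t)$.

(c) If $\alpha_k>(\frac{d-1}{d+1})^2$ and $\sqrt{2\log p}\,(\nu-g_k-g_{p-k})\to t$, then
$$P_r\to\mathbb P(\Gamma/\sqrt{\alpha_k}+\Gamma'\le t),$$
where $\Gamma,\Gamma'$ are independent standard Gumbel variables.

The square root in the range of $s$ cannot be improved.

**Proposition 1.** Fix $d\ge2$ and $\epsilon\in(0,1/10)$. There is $\alpha\in(0,1)$ such that, for $k=\lfloor p^\alpha\rfloor$, $\mu=u$ and $s=\lfloor\sqrt k\,p^{\epsilon}\rfloor$, expression (3) tends to $1/2$ while $P_r^{(k-s)}\to1$.

### B. The all-or-nothing window

**Theorem 4.** Let $k=o(p)$. There are numbers $\mu_{\rm MLE}$ and $\mu_{\rm opt}$, depending only on $(p,k,d)$ and both equal to $(1+o(1))u$, with the following property. For every constant $\lambda\in(0,1)$, uniformly in $\beta\ge0$,
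$$P_r^{(\lambda k)}=\Phi(\mu-\mu_{\rm MLE})+o(1),\qquad P_{\rm opt}^{(\lambda k)}=\Phi(\mu-\mu_{\rm opt})+o(1),$$
$$\mathrm{MMSE}=\bar\Phi(\mu-\mu_{\rm opt})+o(1).$$
If $\alpha_k<\alpha_d^*:=\frac{(d-1)^2}{d^2+1}$, both centers can be taken equal to $u$.

The proof shows that the best weight near $A$ fluctuates like $X_A$, while the best weight far from $A$ has vanishing variance. The same holds for the corresponding free energies of the posterior.

## V. Discussion

On the scale of $\gamma$, the window of exact recovery has width of order $(k\log p)^{-1/2}$ in Corollary 1(b) and $1/\log p$ in Corollary 1(c). Theorem 3 also covers the crossover, where both factors can be nontrivial.

Two questions remain open. For error budgets between $\sqrt k$ and $o(k)$, we obtain the threshold but not the window. For $\alpha_k\ge\alpha_d^*$, Theorem 4 gives the shape and width of the window, but its center only to first order.

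## Appendix A. Postponed proofs

It suffices to prove each limit along a further subsequence of any given subsequence, and we do so freely. We write $K=\binom kd$ and $K_1=\binom{k-1}{d-1}$. For a solution $T$, let $R=A\setminus T$, $B=T\setminus A$, $\ell=\ell(T)$ and
$$G(T)=\sqrt{k/d}\,(X_T-X_A)=K_1^{-1/2}\Big(\sum_{e\subseteq T}Y_e-\sum_{e\subseteq A}Y_e\Big).$$
Lemmas 5–10, and the quantities $h(m)$ and $t_\ell$, are in Appendix B.

### A. Proofs for the upper bound

**Lemma 3.**

(a) For every $c>0$ there is $\theta_0>0$ such that, if $\nu\ge\psi(n)+c\sqrt{\log p}$, then w.h.p. $X_T<X_A$ whenever $n\le\ell\le\theta_0k/d$.

(b) If $\mu\ge(1-o(1))u$ and $k=o(\mu^2)$, then for each constant $\theta\in(0,1/2)$, w.h.p. $X_T<X_A$ whenever $\theta k/d\le\ell\le(1-\theta)k$.

*Proof.* (a) Let $1\le\ell\le\theta k/d$ with $\theta<1/2$, so that $d\le\theta k$. By Lemma 5(b),
$$\mathbb EG(T)=-\nu\frac kd(1-\rho_T)\le-(1-\theta)\nu\ell.$$
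The noise in $\sqrt{K_1}\,G(T)$ equals $-U_1(R)+U_2(B)+U_3(R,B)$, where:

- $U_1$ sums $Z_e$ over the hyperedges of $A$ that meet $R$. It has at most $\ell K_1$ terms.
- $U_2$ sums over the hyperedges with one node in $B$ and the others in $A$. It has $\ell\binom k{d-1}\le(1+2\theta)\ell K_1$ terms.
- $U_3$ adds the hyperedges of $T$ with at least two nodes in $B$, and subtracts the hyperedges of $U_2$ that meet $R$. It has at most $2\ell^2\binom{k-1}{d-2}\le4\theta\ell K_1$ terms.

There are at most $(ek/\ell)^\ell$ choices of $R$, at most $(ep/\ell)^\ell$ choices of $B$, and at most $p^{2\ell}$ pairs. Apply Lemma 6 to each of the three families. W.h.p., for all these $T$,
$$G(T)/\ell\le-(1-\theta)\nu+\psi(\ell)+(C\sqrt\theta+o(1))\sqrt{\log p},$$
where $C$ is absolute. For $\ell\ge n$ we have $\psi(\ell)\le\psi(n)\le3\sqrt{\log p}$. So the right side is negative when $\theta$ is small in terms of $c$.

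(b) Put $y=\ell/k$ and $\delta=1-\rho_T$. After the common hyperedges cancel,
$$X_T-X_A=-\mu\delta+U_4(R,B)-U_5(R),$$
where $U_4$ and $U_5$ are centered Gaussians of variance $\delta$. We have
$$\log\tbinom k\ell\le ky\log(e/y),\qquad\log\tbinom p\ell\le yu^2/2+ky\log(e/y).$$
By Lemma 6, w.h.p. $X_T<X_A$ for every $T$ that satisfies
$$\mu\sqrt\delta>u\sqrt y+3\sqrt{2ky\log(e/y)}+2t_k.\tag{4}$$
This step uses no assumption on $\mu$.

Now $\delta-y\ge1-(1-y)^d-y$, which is concave in $y$. Its values at $y=\theta/d$ and $y=1-\theta$ are at least $1-e^{-\theta}-\theta/2>0$ and $\theta-\theta^2>0$. So $\sqrt\delta-\sqrt y$ is bounded away from zero on the stated range. The last two terms of (4) are $o(\mu)$, and (4) follows. ∎

*Proof of Lemma 1.* We may assume that $\mu^2/k$ and $\mu/u$ have limits, possibly infinite. Fix a small $\theta\le\theta_0$, and write $x=|T\cap A|/k=1-y$.

First consider the solutions with $\ell\ge n$ and $x^{d-1}>\theta$. We claim that w.h.p. they all have $X_T<X_A$. If $k=o(\mu^2)$, this follows from Lemma 3. Otherwise $d\to\infty$, because $\nu^2=\mu^2d/k\to\infty$. Then $x^{d-1}>\theta$ forces $y=o(1)$, so the right side of (4) is $o(u)$. For $y\ge\theta/d$ we have $\delta\ge1-e^{-\theta}$, and (4) holds. Smaller $y$ are covered by Lemma 3(a).

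The remaining solutions have $\rho_T\le x^d\le\theta x$. By Lemma 6, w.h.p. they satisfy
$$X_T\le\theta\mu+u+o(u).\tag{5}$$
Since $X_A=\mu+O_{\mathbb P}(1)$, this proves (a) for small $\theta$.

For (b) we may now assume $\mu\sim u$. We use a union bound and the inequality $N\bar\Phi(u+t)\le e^{-ut}$, valid for $t\ge-u$. The probability that a remaining solution has $X_T\ge u+\eta$ is at most
$$e^{-\eta u}\sum_{m:\,(m/k)^{d-1}\le\theta}h(m)\,e^{u\mu\rho(m)}.\tag{6}$$
The terms with $\rho(m)\le1/(\sqrt k\log p)$ have $\mu\rho(m)=o(1)$. Together they contribute at most $e^{-\eta u+o(u)}$.

For any other term, with $x=m/k$,
$$d\log\frac1x\le\frac12\log k+\log\log p\le\Big(\frac16+o(1)\Big)\nu^2\le\Big(\frac23+o(1)\Big)d\log\frac1\kappa.$$
Here we used $\nu^2\ge\max\{3\log k,c^2\log p\}$ and then Lemma 5(a). Hence $x/\kappa\ge\kappa^{-1/4}\ge2^{1/4}$ for large $p$.

For $v\ge2^{1/4}$, the quantity $\log v-1+1/v$ is at least a constant multiple of $\log v$. Lemma 5 therefore gives $h(m)\le e^{-2c_0xu^2}$ with an absolute $c_0>0$. Also $u\mu\rho(m)\le2\theta xu^2\le c_0xu^2$ if $\theta\le c_0/2$. As $u^2\ge k$, these terms contribute at most $e^{-\eta u}\sum_me^{-c_0m}=o(1)$ to (6). ∎

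*Proof of Theorem 1.* Let $n=k-k'+1$. Then
$$u=(\sqrt{1-\alpha_k}+o(1))\sqrt{2k\log p},\qquad\psi(n)=(\sqrt{1-a}+\sqrt{\alpha_k-a}+o(1))\sqrt{2\log p}.$$
So $\gamma>\gamma_*^{(k')}$ gives the hypotheses of Lemma 1(a). ∎

### B. Proofs for the lower bound

*Proof of Lemma 2.* Condition on $A$. For $t\ge-1$ put $q_t=\binom{k-1-t}{d-1}/K_1$. Then $q_0=1$. Since $d\le k/2$ for large $p$, Pascal's rule gives $0\le q_t-q_{t+1}\le2d/k$.

For every node $i$ define
$$D_i=K_1^{-1/2}\sum_{e\ni i,\ e\setminus\{i\}\subseteq A}Z_e.$$
The $D_i$ with $i\notin A$ have variance $q_{-1}$. They are independent of each other and of the hyperedges inside $A$. The $D_i$ with $i\in A$ have variance $1$ and pairwise covariance $1-q_1$. Their average $\bar D$ is a multiple of $Z_A$.

Take an extra independent standard Gaussian $\zeta$, and set
$$z_i=\frac{D_i-\bar D}{\sqrt{q_1}}+\frac\zeta{\sqrt k}\quad(i\in A),\qquad z_i=\frac{D_i}{\sqrt{q_{-1}}}\quad(i\notin A).$$
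This vector has identity covariance and is uncorrelated with $Z_A$. The independence claim follows.

Let $a_\ell=q_\ell/\sqrt{q_1}$ and $a'_\ell=q_{\ell-1}/\sqrt{q_{-1}}$. For $\ell\le n$ both are $1+O(\vartheta)$, and both change by $O(d/k)$ when $\ell$ changes by one. Counting hyperedges gives $\mathbb EG(T)=-\nu\sum_{t=0}^{\ell-1}q_t$ and
$$c_i(T):=\operatorname{Cov}(G(T),z_i)=\begin{cases}a_\ell\,(\ell/k-\mathbb 1\{i\in R\}),&i\in A,\\ a'_\ell\,\mathbb 1\{i\in B\},&i\notin A.\end{cases}$$
By Gaussian regression on $z$, we can write $\Delta=V+W$. Here $W$ is a centered Gaussian process independent of $z$, and
$$V(T)=\nu\sum_{t=0}^{\ell-1}(1-q_t)+(1-a_\ell)\sum_{i\in R}z_i+(a'_\ell-1)\sum_{i\in B}z_i+\frac{a_\ell\,\ell\,\zeta}{\sqrt k}.$$

Let $T,T'\in\mathcal B_n(A)$ and $j=|T\setminus T'|$. W.h.p. $|\zeta|$ and all $|z_i|$ are at most $2\sqrt{\log p}$. This event depends only on $z$, and on it
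$$|V(T)-V(T')|\le Cj(\vartheta+k^{-1/2})\sqrt{\log p}.\tag{7}$$
Next, $\operatorname{Var}(G(T)-G(T'))=2(k/d)(1-\rho(k-j))\le2j$. At each of the $2j$ nodes of $T\triangle T'$ we have $|c_i(T)-c_i(T')|\ge1-O(\vartheta)$. By orthogonality,
$$\operatorname{Var}(W(T)-W(T'))\le2j-\|c(T)-c(T')\|^2\le Cj\vartheta.\tag{8}$$

For (a), condition on $z$ and take $T'=T_1$. At most $p^{2j}$ solutions lie at distance $j$ from $T_1$. So Lemma 6, (7) and (8) give the claim, since $k^{-1/2}\le\sqrt\vartheta$.

For (b), take $T'=A$ and note that $n/\sqrt k\le\sqrt{n\vartheta}$. Given $z$ in the event above, $\nu\Delta(T)$ is Gaussian with mean and variance $o(1)$, uniformly on $\mathcal B_n(A)$. The weights $\tilde\pi(T)$ are determined by $z$. Hence the sum in (b) has conditional expectation $o(1)$. ∎

The next lemma is the "nothing" statement of [5] for the present model. We give a short proof that covers every $d$.

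**Lemma 4.** If $k=o(p)$ and $\mu\le(1-c)u$ for a constant $c\in(0,1)$, then $\sup_{\hat A}\mathbb E|\hat A\cap A|=o(k)$.

*Proof.* Let $E_T=e^{\mu X_T-\mu^2/2}$. The average $\bar E=N^{-1}\sum_TE_T$ is the density of $Y$ with respect to pure noise. Therefore $\mathbb P(\bar E\le e^{-u})\le e^{-u}$. Also $\pi(T)=E_T/(N\bar E)$.

By Lemma 6, w.h.p. $\sum_{e\subseteq S}Z_e\le t\sqrt K$ for all $S\subseteq A$, where $t=\sqrt{2k}+t_1=o(u)$. Condition on $A$ and on weights inside $A$ that satisfy this bound. If $|T\cap A|=m$, the conditional mean of $E_T$ is at most $e^{\mu^2\rho(m)/2+\mu t}$.

For large $p$, Lemma 5 gives $\mu^2\rho(m)/2\le(1-c)m\log(1/\kappa)$. So for each constant $\theta>0$,
$$\mathbb P(|A'\cap A|\ge\theta k)\le o(1)+e^{u+\mu t}\sum_{m\ge\theta k}\tbinom km\kappa^{cm}\le o(1)+e^{-(c\theta/2-o(1))u^2}.$$
Thus $\mathbb E|A'\cap A|=o(k)$. Lemma 8(d), applied given $Y$, and Jensen's inequality give $(\mathbb E|\hat A\cap A|)^2\le k\,\mathbb E|A'\cap A|$. ∎

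*Proof of Theorem 2.* If $\gamma<\sqrt{1-\alpha_k}$, use Lemma 4 and Markov's inequality.

Otherwise $\sqrt{1-\alpha_k}\le\gamma<\gamma_*^{(k')}$, so $d$ is constant and $a<\alpha_k$. Choose $a'\in(a,\alpha_k)$ with $\gamma\sqrt d<\sqrt{1-a'}+\sqrt{\alpha_k-a'}$. Apply Lemma 2 with $n=\lfloor p^{a'}\rfloor$.

By Lemma 7(a), there is $c>0$ such that w.h.p. each of the $n$ largest scores outside $A$ exceeds each of the $n$ smallest scores in $A$ by $2c\sqrt{\log p}$. Let $T$ be obtained from $A$ by exchanging $\ell$ nodes between these two groups. Lemma 2(a) with $T_1=A$ shows that w.h.p. every such $T$ satisfies
$$G(T)\ge c\ell\sqrt{\log p}.\tag{9}$$
So at least $\binom{2n}n\ge2^n$ solutions weigh at least as much as $A$, and $\pi(A)\le2^{-n}$. With $s=k-k'$, every estimator satisfies
$$\mathbb P\big(A\in\mathcal B_s(\hat A),\ \pi(A)\le2^{-n}\big)=\mathbb E\sum_{T\in\mathcal B_s(\hat A)}\pi(T)\,\mathbb 1\{\pi(T)\le2^{-n}\}\le p^{2s}2^{-n}.$$
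This tends to zero because $a'>a$. ∎

### C. Proofs for exact recovery and few errors

*Proof of Theorem 3.* We may take $\epsilon<1/20$ and an arbitrary sequence of parameters. Write $\Pi=\Phi(\mu-u)\Psi_s(\nu)$. We must show that $P_r^{(k-s)}\ge\Pi-o(1)$ and $P_{\rm opt}^{(k-s)}\le\Pi+o(1)$.

It suffices to treat sequences with $\Pi$ bounded away from zero. Indeed, if $\Pi\to0$, increase $\beta$ until $\Pi$ equals an arbitrarily small constant, and use Lemma 8(a). By (2) and Lemma 7(a), we may thus assume
$$\mu\ge u-O(1),\qquad\nu\ge\psi(s+1)-o(\sqrt{\log p}).\tag{10}$$
Fix $\eta>0$, which will tend to zero at the end. Since $s\log p=o(u)$, Lemma 8(c) gives, uniformly over estimators,
$$\mathbb P\big(A\in\mathcal B_s(\hat A),\ X_A\le u-\eta\big)=o(1).\tag{11}$$

**Case 1: $\nu\ge\psi(1)+c\sqrt{\log p}$ for a constant $c>0$.** Here $\Psi_s(\nu)\to1$ and $\nu^2\ge3\log k$. Lemma 1(b) with $n=1$ gives $P_r\ge\Phi(\mu-u-\eta)-o(1)$. Equation (11) gives $P_{\rm opt}^{(k-s)}\le\Phi(\mu-u+\eta)+o(1)$. This settles the case.

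**Case 2: $\nu\le\psi(1)+o(\sqrt{\log p})$.** By (10) and Lemma 5(a),
$$(2-o(1))\,d\log(p/k)\le\nu^2\le(2+o(1))\big(\sqrt{\log p}+\sqrt{\log k}\big)^2.$$
Hence $d=O(\log p)$. Since $d\ge2$, it also follows that $k\ge p^{1/9-o(1)}$. In particular $s+1\le2\sqrt k\,p^{-\epsilon}$. Set
$$n=\lfloor\sqrt k\,p^{-\epsilon/2}\rfloor,\qquad\tau=k^{-1/4}.$$
By (10), $\nu\ge\psi(n)+c\sqrt{\log p}$ for some $c=c(\epsilon)>0$. Also $\nu^2\ge\psi(\sqrt k)^2\ge4\log k$, so Lemma 1(b) applies.

Moreover $n\vartheta\le dp^{-\epsilon}$ and $\sqrt{\vartheta\log p}=o(\tau)$. So both parts of Lemma 2 apply, and the bound in part (a) is at most $\tau|T\setminus T_1|$.

*Step 1: the MLE attains $\Pi$.* Work on the event $\{X_A\ge u+\eta,\ L\le s\}$. By Lemma 1(b), w.h.p. $A_{\rm MLE}\in\mathcal B_n(A)$. Apply Lemma 2(a) with $T_1=T_0$ if $L\le s$, and $T_1=A$ otherwise. Since $G(A_{\rm MLE})\ge G(T_0)$,
$$\Lambda(T_0)-\Lambda(A_{\rm MLE})\le\tau j,\qquad\text{where }j=|A_{\rm MLE}\setminus T_0|.$$
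Let $w_*=\min_{i\in T_0}w_i$, and let $J$ count the nodes outside $T_0$ with score at least $w_*-2\tau$. The left side above is at least $2\tau(j-J)$. Therefore $j\le2J$, and
$$\ell(A_{\rm MLE})\le L+2J.\tag{12}$$

We now bound $J$. W.h.p. $|w_*|=O(\sqrt{\log p})$. On $\{L\le s\}$, w.h.p. we also have $(p-k)\bar\Phi(w_*)\le(s+1)\log p$. Indeed, w.h.p. more than $s$ scores outside $A$ exceed the level at which equality holds, and these nodes cannot all belong to $T_0$.

Given $(A,T_0,w_*)$, the scores outside $T_0$ are independent, with their original laws conditioned to lie below $w_*$. Exactly $L$ of these nodes are planted. The derivatives of $\log\Phi$ and $\log\bar\Phi$ at $x$ are at most $1+|x|$ in absolute value. So on the events just described,
$$\mathbb E[J\mid A,T_0,w_*]\le C\tau\sqrt{\log p}\,\big(L+(p-k)\bar\Phi(w_*)\big)\le2C\tau(s+1)\log^{3/2}p.$$
By Markov's inequality, w.h.p. on $\{L\le s\}$,
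$$J\le j_0:=\lfloor\tau(s+1)\log^2p\rfloor=o(\sqrt{s+1}).$$
Since $X_A$ and $L$ are independent, (12) yields
$$P_r^{(k-s)}\ge\Phi(\mu-u-\eta)\,\Psi_{s-2j_0}(\nu)-o(1).$$
If $s$ is bounded, then $j_0=0$ for large $p$. If $s\to\infty$, then $\Psi_{s-2j_0}(\nu)=\Psi_s(\nu)+o(1)$ by Lemma 7(b).

*Step 2: no estimator exceeds $\Pi$.* Fix an estimator and let $\mathcal B=\mathcal B_s(\hat A)$. The pairs $(A,Y)$ and $(A',Y)$ have the same law, and $\mathbb P(|X_A-u|\le\eta)\le\eta$. So (11) gives
$$\mathbb P(A\in\mathcal B)\le\mathbb P(A'\in\mathcal B,\ X_{A'}>u+\eta)+\eta+o(1).$$
By Lemmas 1(b) and 8(b), w.h.p. $X_{A'}>u+\eta$ implies $A'\in\mathcal B_n(A)$. By Lemma 2(a) with $T_1=A$, w.h.p.
$$\max_{T\in\mathcal B_n(A)}|X_T-X_A|=O\big(\sqrt{d/k}\;n\sqrt{\log p}\big)=o(1).$$
Hence
$$\mathbb P(A\in\mathcal B)\le\mathbb E\big[\mathbb 1\{X_A>u\}\,\pi(\mathcal B\cap\mathcal B_n(A))\big]+\eta+o(1).\tag{13}$$

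By Lemma 6, w.h.p. $\Lambda(T)/\ell\le-\nu+\psi(\ell)+o(\sqrt{\log p})<0$ for all $T$ with $\ell\ge n$. Lemma 8(b) for the sequence model then gives $\tilde\pi(\mathcal B_n(A))\to1$ in probability.

Let $r=o_{\mathbb P}(1)$ be the sum in Lemma 2(b). Since $\pi(T)\propto\tilde\pi(T)e^{\nu\Delta(T)}$, w.h.p.
$$\pi(\mathcal B\cap\mathcal B_n(A))\le\frac{\tilde\pi(\mathcal B)+r}{\tilde\pi(\mathcal B_n(A))-r}\le\tilde\pi(\mathcal B_s(T_0))+o_{\mathbb P}(1).$$
The last step uses Lemma 9. The variable $\tilde\pi(\mathcal B_s(T_0))$ is a function of $w$, so it is independent of $X_A$. Its mean is $\Psi_s(\nu)$. Thus (13) is at most $\Pi+\eta+o(1)$. Letting $\eta\to0$ completes the proof. ∎

*Proof of Corollary 1.* We use the classical fact that the maximum $M_n$ of $n$ independent standard Gaussians satisfies $\sqrt{2\log n}\,(M_n-g_n)\Rightarrow\Gamma$.

It follows that $\sqrt{\log k}\,(\xi_{(1)}+\xi'_{(1)}-g_k-g_{p-k})$ is tight, and that each of its subsequential limits is unbounded above. This is also true for bounded $k$. So the two conditions in (a) say exactly that the two factors in (3) tend to one when $s=0$.

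Next, $\sqrt{d(1-\alpha_k)}-(1+\sqrt{\alpha_k})$ has the sign of $(\frac{d-1}{d+1})^2-\alpha_k$. In (b) this gives $\Psi_0(\nu)\to1$ by Lemma 7(a). In (c) it gives $\mu-u\to\infty$, and the Gumbel limits determine $\Psi_0(\nu)$. ∎

*Proof of Proposition 1.* Let $f(a)=\sqrt{1-a}+\sqrt{\alpha-a}$. Since $f(\alpha/2)^2=1+\sqrt{\alpha(2-\alpha)}$, solving for equality shows that
$$\sqrt{d(1-\alpha)}-f(\alpha/2)\ \text{ has the sign of }\ \alpha_d^*-\alpha.\tag{14}$$
Also $2d(1-\alpha)>3\alpha$ at $\alpha=\alpha_d^*$, and $\alpha_d^*\ge1/5>2\epsilon$. So for $\alpha$ slightly above $\alpha_d^*$ and $\mu=u$, we have $\nu^2\ge3\log k$ and
$$f(\alpha/2+\epsilon)<\sqrt{d(1-\alpha)}<f(a')\quad\text{for some }a'\in(\alpha/2,\alpha).$$

The first inequality gives $\Psi_s(\nu)\to1$, so (3) tends to $1/2$. It also lets us apply Lemma 1(b) with $n=s+1$.

The second inequality gives, as in (9), a solution with $X_T-X_A\ge c\lfloor p^{a'}\rfloor/\sqrt k\to\infty$. So w.h.p. the weight of the MLE exceeds $\max\{X_A,u+1\}$. Lemma 1(b) then forces $\ell(A_{\rm MLE})\le s$. ∎

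### D. Proof for the all-or-nothing window

*Proof of Theorem 4.* Let $Q=1-\mathrm{MMSE}=\mathbb E\rho_{A'}$, and fix $c\in(0,1)$. At $\mu=(1-c)u$, Lemma 4 gives $P_r^{(k/2)}\to0$ and $Q\to0$.

At $\mu=(1+c)u$, Lemma 3(b) and (5) show, for each small constant $\theta$, that w.h.p. $X_T<X_A$ whenever $\ell\ge\theta k/d$. With Lemmas 5(b) and 8(b), this gives $P_r^{(k/2)}\to1$ and $Q\to1$.

By Lemma 8(a), we can choose $\mu_{\rm MLE}$ and $\mu_{\rm opt}$ as values of $\mu$ at which $P_r^{(k/2)}=1/2$ and $Q=1/2$, respectively. Both are $(1+o(1))u$. Let $\mu_0$ be either center. By monotonicity, it suffices to prove the corresponding formulas at $\mu=\mu_0+t$ for each constant $t$.

Let $\theta\to0$ so slowly that $\theta/\kappa\to\infty$ and the conclusion of Lemma 3(b) holds at $\mu_0-\sqrt u$. It then holds at all larger $\mu$, since $X_T-X_A$ decreases in $\mu$. Define the near and far solutions by
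$$\mathcal N=\mathcal B_{\theta k/d}(A),\qquad\mathcal F=\{T:|T\cap A|<\theta k\}.$$
We have $\rho_T\ge1-\theta$ on $\mathcal N$ and $\rho_T\le\theta$ on $\mathcal F$. W.h.p. the MLE lies in $\mathcal N\cup\mathcal F$. By Lemma 8(b), so does $A'$.

Condition on $A$. For $\mathcal T\in\{\mathcal N,\mathcal F\}$ put
$$F_{\mathcal T}(b)=\frac1b\log\sum_{T\in\mathcal T}e^{bX_T}.$$
For the posterior we take $b=\mu$. For the MLE we take $b=\infty$, so that $F_{\mathcal T}$ is the maximum. Let $\langle\cdot\rangle_{\mathcal T}$ and $H_{\mathcal T}$ be the average and the entropy of the Gibbs measure proportional to $e^{bX_T}$ on $\mathcal T$. For $b=\infty$ this measure is the point mass at the maximizer. In both cases $F_{\mathcal T}=\langle X_T\rangle_{\mathcal T}+H_{\mathcal T}/b$.

*Step 1: far solutions at first order.* Apply Lemma 4 to the MLE at signal $(1-c)u$, and let $c\to0$. Since the MLE weighs at least $X_A$, this shows that $\max_TZ_T\ge u-o_{\mathbb P}(u)$.

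The maximizer of $Z_T$ is a uniform solution. By Markov's inequality it lies in $\mathcal F$ w.h.p. The variance of $\max_{\mathcal F}Z_T$ is at most one by Lemma 10. Hence
$$\mathbb EF_{\mathcal F}\ge\mathbb E\max_{\mathcal F}Z_T\ge u-o(u).$$
For $b'=(1-c)u$, Jensen's inequality gives
$$\mathbb EF_{\mathcal F}(b')\le\theta\mu+\frac{u^2}{2b'}+\frac{b'}2=\Big(1+\frac{c^2}{2(1-c)}+o(1)\Big)u.$$
The Gibbs variational principle gives $F_{\mathcal F}(b')\ge F_{\mathcal F}(b)+(1/b'-1/b)H_{\mathcal F}$. So $\mathbb EH_{\mathcal F}\le(c/2+o(1))u^2$ for every $c$. That is, $\mathbb EH_{\mathcal F}=o(u^2)$, uniformly for bounded $t$.

It follows that $\mathbb E\langle Z_T\rangle_{\mathcal F}\ge u-o(u)$. A union bound gives $\mathbb E(\max_TZ_T-u)_+\le1/u$. Therefore a Gibbs sample $T$ from $\mathcal F$ satisfies
$$Z_T=u+o_{\mathbb P}(u).\tag{15}$$

*Step 2: variances.* The gradient of $F_{\mathcal T}$ in $Z$ is $\langle v_T\rangle_{\mathcal T}$. On $\mathcal N$ we have $\|v_T-v_A\|^2\le2\theta$. So Lemma 10 gives $\operatorname{Var}(F_{\mathcal N}-Z_A)\le2\theta\to0$. It also gives
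$$\operatorname{Var}F_{\mathcal F}=\int_0^1\mathbb E\,\rho(|T\cap T^r|)\,\mathrm dr,$$
where $T$ and $T^r$ are conditionally independent Gibbs samples from $\mathcal F$ for the noises $Z$ and $Z^r$.

Fix $r<1$. By Lemma 5, the number of pairs of solutions $(S,S')$ sharing $xk$ nodes is at most $e^{(2-x+o(1))u^2/2}$. For such a pair, $Z_S+Z^r_{S'}$ has variance at most $2+2rx^2$. Moreover,
$$(1+rx^2)(2-x)=2-x(1-x)^2-(1-r)x^2(2-x)\le2-(1-r)x^2.$$
By Lemma 6, w.h.p. all pairs satisfy
$$Z_S+Z^r_{S'}\le\big(\sqrt{4-2(1-r)x^2}+o(1)\big)u.$$
By (15), the sum for $(T,T^r)$ is $2u+o_{\mathbb P}(u)$. So $|T\cap T^r|=o_{\mathbb P}(k)$. Dominated convergence gives $\operatorname{Var}F_{\mathcal F}\to0$.

*Step 3: dependence on $t$.* For both choices of $b$, and almost every $t$,
$$\frac{\mathrm dF_{\mathcal T}}{\mathrm dt}=\langle\rho_T\rangle_{\mathcal T}-\frac{H_{\mathcal T}}{\mu^2}.$$
We have $H_{\mathcal N}\le\log|\mathcal N|\le\theta k\log(1/\kappa)+2k=o(u^2)$. So the expected derivative is $1+o(1)$ for $\mathcal N$ and $o(1)$ for $\mathcal F$. With Step 2, this gives deterministic numbers $c_p$, independent of $t$, such that
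$$F_{\mathcal N}-F_{\mathcal F}=Z_A+t+c_p+o_{\mathbb P}(1).\tag{16}$$

*Step 4: the profiles.* For $b=\infty$, (16) gives $P_r^{(\lambda k)}=\Phi(t+c_p)+o(1)$. Taking $t=0$ and $\lambda=1/2$ shows that $c_p\to0$.

For $b=\mu$, we have $\pi(\mathcal N)/\pi(\mathcal F)=e^{\mu(F_{\mathcal N}-F_{\mathcal F})}$ and $\mu\to\infty$. Hence
$$\pi(\mathcal N)=\mathbb 1\{Z_A+t+c_p>0\}+o_{\mathbb P}(1).$$
So $Q=\Phi(t+c_p)+o(1)$, and again $c_p\to0$. Using $A'$ as the estimator gives $P_{\rm opt}^{(\lambda k)}\ge\Phi(t)-o(1)$.

For the reverse bound, fix an estimator and $\eta\in(0,1)$. Let
$$\mathcal D=\{T:|T\cap\hat A|\ge\lambda k,\ \pi(\mathcal B_{\theta k/d}(T))\le\eta\}.$$
By Lemma 8(d), two independent samples from $\pi(\cdot\mid\mathcal D)$ share at least $\lambda^2k$ nodes on average. They therefore share at least $\lambda^2k/2$ nodes with probability at least $\lambda^2/2$. Since $A$ and $A'$ are independent samples from $\pi$ given $Y$,
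$$\tfrac{\lambda^2}2\,\mathbb E[\pi(\mathcal D)^2]\le\mathbb P\big(\pi(\mathcal N)\le\eta,\ A'\notin\mathcal F\big)\le\eta+o(1).$$
Consequently,
$$\mathbb P(|\hat A\cap A|\ge\lambda k)\le\mathbb P(\pi(\mathcal N)>\eta)+\mathbb E\pi(\mathcal D)\le\Phi(t)+\sqrt{2\eta}/\lambda+o(1).$$
Now let $\eta\to0$.

*Step 5: the explicit center.* Let $\alpha_k<\alpha_d^*$ and $\mu=u$. Take $s=\lfloor\sqrt k\,p^{-\epsilon}\rfloor$. By (14), for small $\epsilon$ there is $c>0$ with $\nu\ge\psi(s+1)+c\sqrt{\log p}$. Theorem 3 shows that $P_r^{(k-s)}$ and $P_{\rm opt}^{(k-s)}$ tend to $1/2$. Since $P_r^{(k/2)}\ge P_r^{(k-s)}$, we get $\mu_{\rm MLE}\le u+o(1)$.

By Lemmas 3 and 8(b), for each small constant $\theta'$, w.h.p. either $\ell(A')\le s$ or $|A'\cap A|<\theta'k$. Thus $Q\le P_{\rm opt}^{(k-s)}+\theta'+o(1)$, and $\mu_{\rm opt}\ge u-o(1)$.

Finally, $P_r^{(k/2)}\le P_{\rm opt}^{(k/2)}$ for all $\beta$, so $\mu_{\rm opt}\le\mu_{\rm MLE}+o(1)$. Both centers are therefore $u+o(1)$. ∎

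## Appendix B. Useful lemmas

**Lemma 5.** Let $h(m)$ be the fraction of solutions that share exactly $m$ nodes with a given solution.

(a) $2k\log(1/\kappa)\le u^2\le\min\{2k\log(e/\kappa),\,4k\log(1/\kappa)\}$, and $u^2\ge\max\{k,\log p\}$.

(b) $1-d\ell/k\le\rho(k-\ell)\le(1-\ell/k)^d$, and $|\mathcal B_s(T)|\le p^{2s}$.

(c) $h(m)\le\binom km\kappa^m$. If $x=m/k\ge\kappa$, then $h(m)\le e^{-k[x\log(x/\kappa)-x+\kappa]}$.

*Proof.* For (a), use $N\ge p$, the bounds $\kappa^{-k}\le N\le(e/\kappa)^k$, and the entropy bound on $N$ together with $(1-\kappa)\log\frac1{1-\kappa}\le\kappa\log\frac1\kappa$.

For (b), $\rho(k-\ell)$ is the probability that a random $d$-subset of $[k]$ avoids $\ell$ given nodes. Each member of $\mathcal B_s(T)$ is reached from $T$ by at most $s$ exchanges.

Part (c) consists of a union bound and the Chernoff bound for sampling without replacement [15]. ∎

**Lemma 6.** For each integer $\ell\ge1$, let $\mathcal U_\ell$ be a family of at most $n_\ell$ centered Gaussians, each of variance at most $\sigma_\ell^2$. Put $t_\ell=\sqrt{2\log(\ell^2\log p)}$. Then w.h.p.
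$$|U|\le\sigma_\ell\big(\sqrt{2\log n_\ell}+t_\ell\big)\quad\text{for all }\ell\text{ and all }U\in\mathcal U_\ell.$$
Moreover $t_{k+1}=o(u)$, and $t_\ell=o(\sqrt{\ell\log p})$ uniformly in $\ell$.

*Proof.* The failure probability is at most $2\sum_\ell e^{-t_\ell^2/2}=O(1/\log p)$. The last two claims follow from Lemma 5(a) and the definition of $t_\ell$. ∎

**Lemma 7.**

(a) If $1\le j\le k/2$, then $\xi_{(j)}+\xi'_{(j)}=\psi(j)+o_{\mathbb P}(\sqrt{\log p})$.

(b) If $s\to\infty$, $s=o(k)$ and $s'=s+o(\sqrt s)$, then $\sup_\nu|\Psi_s(\nu)-\Psi_{s'}(\nu)|\to0$.

*Proof.* The number of values of the first sample above a level $x$ is binomial with mean $k\bar\Phi(x)$. The second sample is treated in the same way.

For (a), fix $c>0$. At $x=\sqrt{2\log(k/j)}+c\sqrt{\log p}$ the mean is $o(j)$. At $x=\sqrt{2\log(k/j)}-c\sqrt{\log p}$, along a subsequence, either $\bar\Phi(x)\to1$ or $k\bar\Phi(x)/j\to\infty$. By the inequalities of Markov and Chebyshev, $\xi_{(j)}$ lies between these levels w.h.p.

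For (b), let $x_s=\bar\Phi^{-1}(s/k)\to\infty$. At the level $x_s+t/(x_s\sqrt s)$, the count has mean $s-(t+o(1))\sqrt s$ and variance $(1+o(1))s$. The central limit theorem gives $x_s\sqrt s\,(\xi_{(j)}-x_s)\Rightarrow N(0,1)$ for every $j=s+o(\sqrt s)$. So the sums in (2) for $s$ and $s'$ have the same normal limit under the same normalization. ∎

**Lemma 8.**

(a) $P_r^{(k')}$, $P_{\rm opt}^{(k')}$ and $1-\mathrm{MMSE}$ are continuous and nondecreasing in $\beta$.

(b) For any set $I$ of integers and any $t\ge-\infty$,
$$\mathbb P(\ell(A')\in I,\ X_{A'}>t)\le2\,\mathbb P\big(\exists T:\ \ell(T)\in I,\ X_T\ge\max\{X_A,t\}\big).$$
The same holds in the sequence model, with $\sum_{i\in T}w_i$ in place of $X_T$.

(c) For every estimator, $\mathbb P(A\in\mathcal B_s(\hat A),\ X_A\le u-\eta)\le p^{2s}e^{-\eta u+\eta^2/2}$.

(d) If $T,T'$ are independent, identically distributed solutions and $S$ is a fixed solution, then $k\,\mathbb E|T\cap T'|\ge(\mathbb E|T\cap S|)^2$.

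*Proof.* (a) The law of $(A,Y)$ is continuous in $\beta$ in total variation. A smaller bias can be simulated by scaling $Y$ and adding independent noise, which handles the last two quantities. For the MLE, raising $\beta$ increases each weight of overlap at least $k'$ by no less than any weight of smaller overlap.

(b) Given $Y$, the pair $(A,A')$ is exchangeable. The event $\{\ell(A')\in I,\ \max(X_A,X_{A'})>t\}$ is symmetric in this pair. So at least half of its probability lies in $\{X_{A'}\ge X_A\}$.

(c) Given $A=T$, the density of $Y$ with respect to pure noise is $e^{\mu X_T-\mu^2/2}$. On $\{X_T\le u-\eta\}$ it is at most $e^{(u-\eta)^2/2}$. Sum over $T\in\mathcal B_s(\hat A)$ and divide by $N=e^{u^2/2}$.

(d) We have $\mathbb E|T\cap T'|\ge\sum_{i\in S}\mathbb P(i\in T)^2$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 9** (cf. [12])**.** For every solution $S$, we have $\tilde\pi(\mathcal B_s(S))\le\tilde\pi(\mathcal B_s(T_0))$.

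*Proof.* Let $i\in T_0\setminus S$ and $j\in S\setminus T_0$. Let $S'$ be $S$ with $j$ replaced by $i$. Every member of $\mathcal B_s(S)\setminus\mathcal B_s(S')$ contains $j$ and not $i$. Exchanging $i$ and $j$ maps this family bijectively onto $\mathcal B_s(S')\setminus\mathcal B_s(S)$, and multiplies $\tilde\pi$ by $e^{\nu(w_i-w_j)}\ge1$. Repeat until $T_0$ is reached. ∎

**Lemma 10** (Gaussian variance identity; see [14])**.** Let $Z,Z'$ be independent standard Gaussian vectors, and put $Z^r=rZ+\sqrt{1-r^2}\,Z'$. For every Lipschitz function $f$,
$$\operatorname{Var}f(Z)=\int_0^1\mathbb E\langle\nabla f(Z),\nabla f(Z^r)\rangle\,\mathrm dr\le\mathbb E\|\nabla f(Z)\|^2.$$

## Appendix C. Comparison with bounds in the literature

### A. Hidden communities and sparse tensor PCA

For $d=2$ and $k\to\infty$, Corollary 4 of [2] states in our notation that exact recovery is possible if
$$\liminf\frac{\nu^2}{4\log(p/k)}>1\quad\text{and}\quad\liminf\frac{\nu}{\psi(1)}>1,$$
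and that the non-strict inequalities are necessary. Corollary 1(a) decides the cases of equality, and Theorem 3 gives the success probability in those cases.

The all-or-nothing transition of [5] occurs at $\mu=(1+o(1))u$. For the hypergraph model, Theorem 4 resolves it on the scale $\mu=\mu_{\rm opt}+O(1)$.

### B. Prior bounds for the $k$-densest sub-hypergraph

The table lists thresholds for $\gamma$, with $\alpha=\alpha_k\in(0,1)$.

| Goal | Upper bound in [1] | Sharp threshold |
|---|---|---|
| Exact recovery | $\sqrt{1+2\alpha}+\sqrt{2\alpha}$ | $\max\{\sqrt{1-\alpha},\,(1+\sqrt\alpha)/\sqrt d\}$ |
| At most $p^a$ errors, $a<\alpha$ | $\sqrt{1+2\alpha-2a}+\sqrt{2\alpha-a}$ | $\max\{\sqrt{1-\alpha},\,(\sqrt{1-a}+\sqrt{\alpha-a})/\sqrt d\}$ |
| A constant fraction of the nodes | $1+\sqrt\alpha$ | $\sqrt{1-\alpha}$ |

In each row the sharp threshold is strictly below the upper bound of [1], for every $d\ge2$. The lower bound $\sqrt{1-\alpha}$ for exact recovery, proved in [1] for $d\to\infty$ with $d=o(\sqrt k)$, is the true threshold for every growing $d$.
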